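\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\F}{{\cal F}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf OPTIMALITY OF THE OSTROVSKY--SIROTA\\ ADAPTIVE SIGNAL DENOISING:\\
a short proof, with corrected hypotheses.}

\vspace{4mm}
{\sc Abstract.}
\end{center}

Ostrovsky and Sirota cut off an empirical expansion in orthonormal polynomials at the index $N$ for which the coefficients $N+1,\ldots,2N$ carry the least energy. We give a short proof that this estimator is optimal in order in the weighted Hilbert norm. It rests on the Christoffel--Darboux formula and Whittle's moment inequality.

The polynomials must obey a weighted bound, which holds in the Jacobi case. The noise need not be Gaussian, but has exponential-type tails. The signals must satisfy a uniform decay condition on dyadic tails and have, roughly, half a derivative. Minimax optimality is obtained on spaces with Jackson and Bernstein inequalities. The printed statement of the theorem needs corrections, and we give examples showing why.

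\section{Introduction. Statement of problem}

The model is the {\sc regression problem (R)}. An unknown signal $f$ on $[-1,1]$ is measured on a uniform grid:
\[
\xi(i)=f(x_i)+\sigma\epsilon(i),\qquad x_i=-1+(i-1)h,\quad h=\frac2{n-1},\quad i=1,\ldots,n.
\]
Here $n\ge15$, $\sigma>0$, and the errors $\epsilon(i)$ are independent, with mean $0$, variance $1$ and unknown laws.

{\bf The aim of this note is to give a short and complete proof of the main result of Ostrovsky and Sirota \cite[Theorem 1]{OS11}, the optimality in order of their adaptive estimator, in the corrected form stated in Section 4.}

The proof in \cite{OS11} is a sketch. It treats the empirical coefficients as independent Gaussian variables, and for the rest refers to earlier work, in particular that of Bobrov and Ostrovsky \cite{BO}. More detailed arguments are given in \cite{OS04} for the trigonometric system, by cumulant estimates and metric entropy, and in \cite{OZ} for Legendre polynomials, by exponential martingale inequalities and the law of the iterated logarithm. Both papers also aim at confidence regions, and both approximate the selection criterion by its mean for all $N$ at once.

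No such approximation is needed for the risk. It is enough to know that a block of $N$ empirical coefficients seldom has energy much below $N/n$, {\it whatever the signal is}. This keeps the cut-off from being too large. A small cut-off is harmless, by a deterministic inequality. So the proof needs no central limit theorem, no maximal inequality and no orthogonality of the polynomials on the grid.

Several steps are borrowed. The rule is a form of the quasi-optimality criterion, which Bauer and Rei\ss\ \cite{BR} analysed in a Gaussian sequence model with a Gaussian prior. From them we take the comparison of two values of the criterion through a threshold, followed by H\"older's inequality. Bounding the bias by the criterion is standard; see \cite{OS04}, \cite{KR}. The Christoffel--Darboux formula appears in \cite{OZ} for the density problem. Symmetrization and the comparison of Christoffel functions are classical, and the lower bound is Assouad's argument \cite[Chapter 2]{Ts}.

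\section{Notations and definitions}

The letters $C$ and $b$ denote large and small positive constants, which may change from line to line. They do not depend on $n,N,k$ or on the individual signal. We put $|\eta|_p=(\E|\eta|^p)^{1/p}$ and $d=d(x)=1-x^2$.

\vspace{3mm}
{\bf 1. Weight and polynomials.} Let $\gamma\ge0$ be integrable, differentiable in $(-1,1)$ and not identically zero, with $\gamma(\pm1)=0$ by convention. Write $(f,g)_\gamma=\int fg\gamma\,dx$ and $\|f\|_\gamma^2=(f,f)_\gamma$. Let $\Phi=\{\phi_k\}$, $\deg\phi_k=k-1$, be the orthonormal polynomials, and put $\psi_k=\gamma\phi_k$. {\it We assume that for some $a\in(0,1/2)$, in $(-1,1)$,}
\begin{equation}\label{env}
|\psi_k|\le Cd^{-a},\qquad |\psi_k'|\le Cd^{-a}\left(kd^{-1/2}+d^{-1}\right).
\end{equation}
This is weaker than the assumptions of \cite{OS11}. They include $|\phi_k|\le C$, $|\phi'_k|\le Ck$ and $|\gamma'|\le Cd^{-\kappa-1}$ with $\kappa<1/2$, which give (\ref{env}) with $a=\max(\kappa,1/4)$.

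The {\it Jacobi case} is the one on which \cite{OS11} concentrates: $\gamma=(1-x)^\alpha(1+x)^\beta$ with $\alpha,\beta\in(-1/2,0]$. For all $\alpha,\beta>-1/2$ it is known \cite[Theorem 7.32.2, (4.3.3), (4.21.7)]{Sz} that
\begin{equation}\label{jac}
\begin{gathered}
|\phi_k^{(\alpha,\beta)}(x)|\le C\left(\sqrt{1-x}+1/k\right)^{-\alpha-1/2},\quad 0\le x\le1,\\
\bigl(\phi_k^{(\alpha,\beta)}\bigr)'=\sqrt{(k-1)(k+\alpha+\beta)}\;\phi_{k-1}^{(\alpha+1,\beta+1)},
\end{gathered}
\end{equation}
with the symmetric bound on $[-1,0]$. Hence
\begin{equation}\label{jacenv}
|\psi_k|\le C\gamma^{1/2}d^{-1/4},\qquad
|\psi_k'|\le C\gamma^{1/2}d^{-1/4}\left(kd^{-1/2}+d^{-1}\right).
\end{equation}
So (\ref{env}) holds in the Jacobi case with $a=1/4-\min(\alpha,\beta)/2$.

We fix a closed interval $J\subset(-1,1)$ of positive length on which $\gamma\ge b$. For $f\in L_2(\gamma)$ we write
\[
c(k)=\int_{-1}^1 f\psi_k\,dx,\qquad \rho(N)=\rho(N;f)=\sum_{k>N}c^2(k).
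\]

{\bf 2. Loss functions.} The risk of an estimator $g$ is $L(g,f)=\E\|g-f\|_\gamma^2$. For a normed function space $K\subset L_2(\gamma)$ and $Z>0$, the minimax risk is
\[
A^*(n,K,Z)=\inf_g\ \sup_{\|f\|_K\le Z}L(g,f),
\]
where the infimum is over all estimators, adaptive or not. Since the law of the errors is unknown, the supremum also runs over a family of possible laws. Any family containing the Gaussian law will do, including the Gaussian law alone.

\vspace{3mm}
{\bf 3. Regular spaces.} This term is not defined in \cite{OS11}. We call $K$ {\it regular} if there are numbers $r(N)>0$ with the following two properties.

{\it Jackson inequality:} $\rho(N;f)\le r(N)\|f\|_K^2$ for all $f\in K$ and $N\ge1$.

{\it Bernstein inequality:} for each $N\ge 1$ there are $g_1,\ldots,g_N\in K$, orthonormal in $L_2(\gamma)$, such that for all signs, all $j$ and all $n\ge N$,
\begin{equation}\label{bern}
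\Bigl\|\sum_{j=1}^N\pm g_j\Bigr\|_K^2\le \frac{CN}{r(N)},\qquad \sum_{i=1}^n g_j^2(x_i)\le Cn.
\end{equation}

In the Jacobi case $\phi_j^2\le C\min(j,d^{-1/2})$ by (\ref{jac}), so $g_j=\phi_j$ satisfies the second inequality. Consequently the following spaces are then regular:
\begin{itemize}
\item the modular spaces $B(\Phi,w)$ of \cite{OS11}, with $\|f\|_K^2=\sum w(k)c^2(k)$ and $w>0$ non-decreasing; here $r=1/w$;
\item the analogues of the spaces of \cite{OS04}, with $\|f\|_K^2=\sup_{N\ge0}\rho(N)/r(N)$ and $r>0$ non-increasing.
\end{itemize}
The H\"older spaces $C^s[-1,1]$ are regular for each of our weights. Jackson's theorem gives $r(N)=CN^{-2s}$. For the $g_j$ take rescaled copies of a smooth bump, of height $\asymp\sqrt N$, on $N$ equal parts of $J$.

\section{Adaptive signal estimation: denoising}

{\bf 1. The estimator.} Following \cite{OS11}, put
\[
c(k,n)=h\sum_{i=2}^{n-1}\xi(i)\psi_k(x_i),\qquad \tau(N)=\sum_{k=N+1}^{2N}c^2(k,n),
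\]
\[
M=\argmin_{1\le N\le n/3}\tau(N),\qquad \hat f=\sum_{k=1}^Mc(k,n)\phi_k.
\]
The non-adaptive benchmark is given by
\[
A(N,n)=\rho(N)+\frac Nn,\quad N_0=\argmin_{1\le N\le n/3}A(N,n),\quad A^*(n;f)=A(N_0,n).
\]
Ties are broken by any fixed rule.

\vspace{3mm}
{\bf 2. Conditions on the signal.} Define the quadratic variation norm
\[
\|f\|_V=\sup|f|+\sup_{t_0<\cdots<t_l}\Bigl(\sum_j|f(t_j)-f(t_{j-1})|^2\Bigr)^{1/2}.
\]
It is finite for functions of bounded variation and for H\"older functions of order $1/2$. Fix $\theta\in(0,1)$, $H>0$ and $\Delta>1/2$. {\it The class $\F$ consists of the signals satisfying the following three conditions.}
\begin{itemize}
\item[(A1)] $\rho(2N)\le\theta\rho(N)$ for all $N\ge1$.
\item[(A2)] $N_0\le H\sqrt n$ for all $n\ge 15$.
\item[(A3)] Either $\|f\|_V\le H$; or we are in the Jacobi case, $f$ is continuous in $(-1,1)$, and $\rho(N)\le H(N+1)^{-2\Delta}$ for all $N\ge0$.
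\end{itemize}
Condition (A1) is a polished tail condition in the sense of \cite{SVZ}; compare also \cite[(14)]{FOS}.

\vspace{3mm}
{\bf 3. Condition on the errors.} As in \cite[(13a)]{OS11}, {\it for some $q,Q>0$,}
\begin{equation}\label{noise}
\Prob(\pm\epsilon(i)>u)\le\exp\left(-(u/Q)^q\right),\qquad u>0.
\end{equation}
We use only its consequence that $\sup_i|\epsilon(i)|_p\le C(p,q,Q)$ for each $p$.

\section{Main result}

{\bf Theorem 1.} {\it Assume (\ref{env}) and (\ref{noise}), and let $n\ge15$.

{\rm (i)} For every $f\in\F$,
\begin{equation}\label{oracle}
L(\hat f,f)\le C\,A^*(n;f),\qquad C=C(\gamma,\sigma,q,Q,\theta,H,\Delta).
\end{equation}

{\rm (ii)} For every regular space $K$ and every $Z>0$,
\begin{equation}\label{minimax}
\sup_{f\in\F,\ \|f\|_K\le Z}L(\hat f,f)\le C\,A^*(n,K,Z),
\end{equation}
where $C$ depends also on $K$ and $Z$.}

\vspace{3mm}
Inequality (\ref{minimax}) is the assertion (16) of \cite{OS11}, with the standing conditions on the signal written under the supremum. The changes in the hypotheses are as follows. The examples behind (b), (c) and (d) are in Section 6.

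(a) The factor $1/n$ in the coefficients of \cite{OS11} is replaced by the mesh $h$. With $1/n$ they converge to $c(k)/2$. The index $M$ is not affected.

(b) The conditions on the polynomials are weakened to (\ref{env}). No polynomial system satisfies the printed ones.

(c) Condition (11a) of \cite{OS11} bounds the upper limit of $\rho(2N)/\rho(N)$ away from $1$ and the lower limit away from $0$. We drop the lower bound, but require the upper one for all $N$, uniformly in $f$. Without this $\hat f$ can be inconsistent. Condition (A2) is (7a) of \cite{OS11}, with a uniform $O(\sqrt n)$ in place of $o(\sqrt n)$.

(d) Riemann integrability of $f$ does not suffice for (\ref{oracle}), and (A3) replaces it. Its first alternative covers the bounded derivative assumed in the proof in \cite{OS11}. The second covers, in the Jacobi case, the continuous signals with regularly varying $\rho$ of index below $-1$, which are the examples given there.

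\section{Proofs}

We use Whittle's inequalities \cite{Wh}. If the $\zeta_i$ are independent and centered, $p\ge2$ and $|\zeta_i|_{2p}\le\mu$, then for real $v_i$ and $G_{ij}$,
\begin{equation}\label{wh}
\begin{gathered}
\Bigl|\sum v_i\zeta_i\Bigr|_p\le C_p\,\mu\Bigl(\sum v_i^2\Bigr)^{1/2},\\
\Bigl|\sum G_{ij}(\zeta_i\zeta_j-\E\zeta_i\zeta_j)\Bigr|_p\le C_p\,\mu^2\Bigl(\sum G_{ij}^2\Bigr)^{1/2}.
\end{gathered}
\end{equation}

{\bf 1. Denoising.} Put $e_k=c(k,n)-c(k)$. Part (i) follows from two lemmas, which are proved below.

\vspace{2mm}
{\bf Lemma 1.} {\it There is $b_0>0$ such that, for every signal and $1\le N\le n/3$,}
\[
\Prob\left(n\tau(N)\le b_0N\right)\le CN^{-9}.
\]

{\bf Lemma 2.} {\it Under {\rm (A3)}, $|e_k|_{16}\le C(n^{-1/2}+k/n)$ for all $k$.}

\vspace{2mm}
Let $m=nA^*(n;f)$. Then
\begin{equation}\label{m}
1\le N_0\le m\le CN_0\le C\sqrt n.
\end{equation}
Only $m\le CN_0$ needs a reason. If $2N_0\le n/3$, then $A(N_0,n)\le A(2N_0,n)$ and (A1) give $(1-\theta)\rho(N_0)\le N_0/n$. Otherwise $n<6N_0$, and $\rho(N_0)\le C$ by (A3).

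Since $\tau(N_0)\le2\rho(N_0)+2\sum_{k\le2N_0}e_k^2$, Lemma 2 and (\ref{m}) yield
\begin{equation}\label{tau0}
|n\tau(N_0)|_8\le Cm.
\end{equation}

Fix any $N_1\le n/3$. If $2M\ge k$, then either $n\tau(M)\le b_0M$, or $n\tau(N_1)\ge n\tau(M)>b_0k/2$. Summing Lemma 1 over $N\ge k/2$ and using Markov's inequality, we get
\begin{equation}\label{tail}
\Prob(2M\ge k)\le Ck^{-8}\left(1+|n\tau(N_1)|_8^8\right).
\end{equation}
For $N_1=N_0$ the right side is at most $C(m/k)^8$. Let $S=\sum_{k\le2M}e_k^2$. By the Cauchy--Schwarz inequality, Lemma 2 and (\ref{m}),
\begin{align*}
\E S&\le\sum_k|e_k|_4^2\,\Prob(2M\ge k)^{1/2}
\le C\sum_k\Bigl(\frac1n+\frac{k^2}{n^2}\Bigr)\min\Bigl(1,\frac{m^4}{k^4}\Bigr)\\
&\le C\Bigl(\frac mn+\frac{m^3}{n^2}\Bigr)\le C\,\frac mn.
\end{align*}
Finally, by (A1) and the definition of $M$,
\[
(1-\theta)\rho(M)\le\sum_{k=M+1}^{2M}c^2(k)\le2\tau(M)+2S\le2\tau(N_0)+2S.
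\]
Thus $\|\hat f-f\|_\gamma^2\le\rho(M)+S\le C(\tau(N_0)+S)$. Taking expectations and using (\ref{tau0}) proves (\ref{oracle}). \hfill$\Box$

\vspace{3mm}
{\bf 2. Proof of Lemma 1.} We may assume that $N$, and hence $n$, is large. On $J$ we have $|\psi_k|\le C$ and $|\psi_k'|\le Ck$. The Christoffel--Darboux formula \cite[Theorem 3.2.2]{Sz}, multiplied by $\gamma(x)\gamma(y)$, reads
\begin{equation}\label{cd}
D_k(x,y):=\sum_{j\le k}\psi_j(x)\psi_j(y)
=\lambda_k\frac{\psi_{k+1}(x)\psi_k(y)-\psi_k(x)\psi_{k+1}(y)}{x-y},
\end{equation}
where $\lambda_k=(x\phi_k,\phi_{k+1})_\gamma$, so that $|\lambda_k|\le1$.

{\it Two consecutive $\psi_k$ cannot both be small at a point of $J$.} Let $x=\cos t\in J$ and $P(y)=\sum_{j=0}^{k-1}T_j(x)T_j(y)$, where the $T_j$ are the Chebyshev polynomials. Then $P(x)=\sum_{j<k}\cos^2jt\ge bk$. Since $\gamma\le Cd^{-1/2}$ by (\ref{env}), the orthogonality of the $T_j$ gives $\|P\|_\gamma^2\le CP(x)$. Also $P^2(x)\le\|P\|_\gamma^2\sum_{j\le k}\phi_j^2(x)$. Hence $D_k(x,x)\ge bk$. On the other hand, letting $y\to x$ in (\ref{cd}) gives $D_k(x,x)\le Ck(|\psi_k(x)|+|\psi_{k+1}(x)|)$. Therefore
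\begin{equation}\label{pair}
\psi_k^2+\psi_{k+1}^2\ge b\quad\mbox{on }J.
\end{equation}

Consider the matrix $W=(\sqrt h\,\psi_k(x_i))$, with rows $N<k\le2N$ and columns $x_i\in J$. The entries of $G=W^TW$ are $G_{ij}=h(D_{2N}-D_N)(x_i,x_j)$, so $|G_{ij}|\le C\min(hN,|i-j|^{-1})$ by (\ref{cd}). As $hN\le1$, the squares in each row of $G$ sum to at most $ChN$. The interval $J$ contains $\asymp 1/h$ nodes. Together with (\ref{pair}) this gives, for some $b_1>0$,
\[
{\rm tr}\,G\ge b_1N,\qquad \sum G_{ij}^2\le CN.
\]

Now condition on the errors at the nodes outside $J$, and let $\epsilon$ be the vector of the remaining ones. Then $\tau(N)=\sigma^2h\|v+W\epsilon\|^2$, where the norm is Euclidean and $v$ is a fixed vector. To remove $v$, take an independent copy $\epsilon'$ and put $\zeta=\epsilon-\epsilon'$. We have $\E\|W\zeta\|^2=2\,{\rm tr}\,G\ge2b_1N$. By the triangle inequality, and then by (\ref{wh}) with $p=36$,
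\[
\Prob\left(\|v+W\epsilon\|^2\le b_1N/4\right)^2\le\Prob\left(\|W\zeta\|^2\le b_1N\right)
\le C\Bigl(\frac{\sqrt N}{N}\Bigr)^{36}=CN^{-18}.
\]
The bound does not depend on $v$. Since $nh\ge2$, the lemma follows with $b_0=\sigma^2b_1/2$. \hfill$\Box$

\vspace{3mm}
{\bf 3. Proof of Lemma 2.} All sums over $i$ run over $2\le i\le n-1$. As $d_i:=d(x_i)\asymp h\min(i-1,n-i)$, the sum $h\sum d_i^{-s}$ is $O(1)$ for $s<1$ and $O(h^{1-s})$ for $s>1$. By (\ref{env}) and (\ref{wh}),
\[
|e_k-\E e_k|_{16}\le Ch\Bigl(\sum d_i^{-2a}\Bigr)^{1/2}\le Ch^{1/2}.
\]
The mean $\E e_k$ is the error of a Riemann sum. Let $\omega_i$ be the oscillation of $f$ on the cell $|x-x_i|\le h/2$, so that $\sum\omega_i^2\le\|f\|_V^2$. On this cell $d\asymp d_i$. The two uncovered end pieces contribute at most $Ch^{1-a}\sup|f|$ to the integral. By (\ref{env}) and the Cauchy--Schwarz inequality,
\begin{align}
&\Bigl|h\sum f(x_i)\psi_k(x_i)-\int f\psi_k\,dx\Bigr|\nonumber\\
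&\quad\le Ch\sum\omega_id_i^{-a}
+C\sup|f|\Bigl(h^2\sum\bigl(kd_i^{-a-1/2}+d_i^{-a-1}\bigr)+h^{1-a}\Bigr)\nonumber\\
&\quad\le C\|f\|_V\left(h^{1/2}+kh\right).\label{riem}
\end{align}
This proves the lemma under the first alternative of (A3).

{\it The second alternative reduces to the first.} Choose $\delta>0$ with $2\delta<\min(\Delta-1/2,\ \alpha+1/2,\ \beta+1/2)$, and put $u=\gamma^{1/2}d^{1/4-\delta}$. Then $u$ tends to $0$ at $\pm1$, and $|u'|\le Cu/d$. By (\ref{jacenv}), the functions $\psi_k/u$ satisfy (\ref{env}) with $a=1/2-\delta$. So we may apply (\ref{riem}) to the pair $fu$, $\psi_k/u$, and it suffices to show that $\|fu\|_V\le C$.

Let $P$ be a polynomial of degree less than $l$ with $\|P\|_\gamma=1$. Then
\[
\|d^{1/2}P'\|_\gamma\le l,\qquad \int P^2d^{-s}\gamma\,dx\le Cl^{2s}\quad\bigl(0\le s<1+\min(\alpha,\beta)\bigr).
\]
The first bound follows from the derivative formula in (\ref{jac}). The second is clear for the region $1-|x|\ge l^{-2}$. For $1-x<l^{-2}$ use $P^2\le\sum_{k\le l}\phi_k^2\le Cl^{2\alpha+2}$ and integrate; the other end is symmetric.

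Put $F=Pu$. We have $F(\pm1)=0$, $(F|F|)'=2|F|F'$, and $(y-z)^2\le2\bigl|y|y|-z|z|\bigr|$ for real $y,z$. Hence
\begin{align*}
\|F\|_V^2&\le C\int|FF'|\,dx\\
&\le C\|Pd^{-2\delta}\|_\gamma\|d^{1/2}P'\|_\gamma+C\int P^2d^{-1/2-2\delta}\gamma\,dx\le Cl^{1+4\delta}.
\end{align*}
Apply this to the blocks $P_j=\sum_{2^j\le k<2^{j+1}}c(k)\phi_k$, whose norms are at most $C2^{-j\Delta}$:
\[
\sum_{j\ge0}\|P_ju\|_V\le C\sum_{j\ge0}2^{j(1/2+2\delta-\Delta)}\le C.
\]
The series $\sum P_ju$ converges uniformly. Its sum equals $fu$ almost everywhere, hence everywhere by continuity. Thus $\|fu\|_V\le C$. \hfill$\Box$

\vspace{3mm}
{\bf 4. Proof of part (ii).} Let $f\in\F$ and $\|f\|_K\le Z$. By (\ref{oracle}) and (\ref{m}) it is enough to show that $A^*(n,K,Z)\ge bN_0/n$.

Put $N=\max(1,\lfloor N_0/2\rfloor)\ge N_0/3$. If $N_0\ge2$, then $A(N,n)\ge A(N_0,n)$ gives
\begin{equation}\label{half}
\rho(N)\ge(N_0-N)/n\ge N/n,
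\end{equation}
so $N/r(N)\le Z^2n$ by the Jackson inequality. If $N_0=1$, then $N/r(N)=1/r(1)$. In both cases (\ref{bern}) shows that, for $t=bn^{-1/2}$ with $b$ small, all the functions
\[
f_s=t\sum_{j=1}^Ns_jg_j,\qquad s\in\{-1,1\}^N,
\]
have $K$-norm at most $Z$.

Take Gaussian errors and a uniformly distributed $s$. By Bessel's inequality, any estimator $g$ satisfies
\[
\|g-f_s\|_\gamma^2\ge t^2\,\#\{j:\ {\rm sign}\,(g,g_j)_\gamma\ne s_j\}.
\]
Given the other signs, guessing $s_j$ means testing between two Gaussian vectors with covariance $\sigma^2I$. Their means are at distance $2t(\sum_{i=1}^ng_j^2(x_i))^{1/2}\le C$, so every test errs with probability at least $b$. Therefore $A^*(n,K,Z)\ge bNt^2\ge bN_0/n$. \hfill$\Box$

\section{Concluding remarks, examples}

{\bf 1. The printed conditions on the polynomials are incompatible.} They imply $|\phi_k|\le C$ and $\gamma\le Cd^{-a}$ with $0<a<1/2$. Then $P^2(1)\le CN\int P^2d^{-a}dx$ whenever $\deg P<N$. Take $P=\sum_{k\le N}p_k(1)p_k$, where the $p_k$ are orthonormal for the weight $d^{-a}$. We get $\sum_{k\le N}p_k^2(1)\le CN$. This contradicts $p_k^2(1)\asymp k^{1-2a}$ \cite[(4.1.1), (4.3.3)]{Sz}.

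\vspace{2mm}
{\bf 2. Why (A1) is required for all $N$.} Let $f$ satisfy (A3), with $\rho(N)>0$ for all $N$ and $\limsup\rho(2N)/\rho(N)<1$. Either (A1) holds for some $\theta<1$, or all the coefficients in some block $N_1<k\le2N_1$ vanish. In the second case $|n\tau(N_1)|_8$ is bounded, by Lemma 2. Then (\ref{tail}) gives a fixed $N_2$ with $\Prob(M\le N_2)\ge1/2$ for all large $n$. Thus $L(\hat f,f)\ge\rho(N_2)/2$, and $\hat f$ is inconsistent. So, for an individual signal of this kind, (A1) excludes only cases in which the estimator fails.

An example is the continuously differentiable Legendre series with $c(2)=0$ and $c(k)=k^{-5}$ for $k\ne2$. It satisfies (7a) and (11a) of \cite{OS11}. Taking $c(2)=n^{-1/2}$ instead shows in the same way that $\theta$ must be uniform over the class.

\vspace{2mm}
{\bf 3. Why Riemann integrability is not enough.} Add to a Riemann integrable $f\in\F$ the function equal to $1/\log(l+1)$ at each reduced fraction $j/l$, and to $0$ at irrational points. The sum is Riemann integrable and has the same coefficients. But $\E c(1,n)$ moves by at least $b/\log n$. Hence the risk is at least $b/\log^2n$ for large $n$, while $A^*(n;f)\le Cn^{-1/2}$.

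\vspace{2mm}
{\bf 4. Other meanings of regularity.} Suppose that $f\in\F$ also satisfies $\rho(2N)\ge\theta_0\rho(N)$ for all $N\ge1$, with $\theta_0>0$. This is the uniform version of the lower bound in (11a) of \cite{OS11}. Then (\ref{oracle}) can be reversed for large $n$.

Indeed, (\ref{m})--(\ref{tail}) give $\Prob(M\le CN_0)\ge1/2$ for an integer $C$. If $N_0\ge2$, then by (\ref{half}),
\[
L(\hat f,f)\ge\rho(CN_0)/2\ge b\rho(\lfloor N_0/2\rfloor)\ge bN_0/n.
\]
If $N_0=1$, then $L(\hat f,f)\ge{\bf Var}\,c(1,n)\ge b/n$. Thus $L(\hat f,f)\asymp A^*(n;f)$.

Consequently, on {\it any} class of such signals, $\hat f$ is minimax in order exactly when $\sup_fA^*(n;f)$ is at most a constant times the minimax risk. Part (i) therefore gives optimality on every such class where it is true. Our definition of a regular space is only a convenient way of checking this condition.

\end{document}
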